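# Safe and Minimax-Optimal Navigation in Unknown Sphere Worlds: The Asymptotic Deterministic Competitive Ratio Is 1.38005…

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle in $\mathbb R^n$, $n\ge2$, must reach a target at distance $D$ among unknown disjoint balls of radius at most $r$. We show that, for large $D/r$, the best path length that a deterministic sensor-based strategy can guarantee is $\rho D+\Theta(r\ln(D/r))$, where
$$\rho=\min_{0<\theta\le\pi}\frac{\theta}{1-\cos\theta}=1.38005\ldots$$
The best ratio to the shortest path tends to $\rho$ as $D/r\to\infty$. The worst case ranges over worlds with arbitrarily small radii and gaps, and the vehicle is told a lower bound on both. Our lower bound allows unlimited memory and sensing range, and it holds even if a null set of initial conditions is discarded. The upper bound is attained by an explicit Lipschitz feedback that is safe and almost globally asymptotically stabilizing. We also show that going around each obstacle by the shortest route is not optimal: with a short look-ahead, that strategy can be forced to a ratio of at least $\pi/2-\varepsilon$ for any $\varepsilon>0$.

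## I. Introduction

Feedback laws for navigation among spherical obstacles fall into two groups, according to whether they use a map. The navigation functions of Koditschek and Rimon [4] use one and give almost global convergence. Cheniouni, Tayebi and Berkane [1] added path length to the design objectives. Their map-based controller composes avoidance maneuvers, each of which is shortest for one obstacle. The resulting paths, called quasi-optimal, are often shortest in simulations. A planar sensor-based version appears in [2], and a hybrid version for one obstacle in [3].

The second group relies on sensors. The separating-hyperplane law of [5] and the tangent-cone projection of [6] are safe and almost globally convergent in unknown sphere worlds. For path length there is an elementary benchmark, in the style of the Bug algorithms [7]. A vehicle that follows the segment to the target, replacing each blocked chord by an arc, loses a factor of at most $\pi/2$.

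The unavoidable cost of having no map has been studied mainly for polygons. Papadimitriou and Yannakakis [8] found the optimal asymptotic ratio $3/2$ for axis-parallel unit squares. Rectangles of bounded aspect ratio were treated in [10], and general rectangles and other scenes in [9]. We know of no corresponding sharp result for balls in any dimension.

This paper determines how close to the shortest path a deterministic vehicle can be guaranteed to stay in an unknown sphere world. When the obstacles are small compared with the trip, the answer is the factor $\rho$, in every dimension.

The optimal controller modifies the continuous projection law of [6]. It keeps following an obstacle after that obstacle has stopped blocking the way. After a head-on encounter far from the target, it leaves at about $133.6^\circ$ instead of $90^\circ$.

The matching lower bound borrows two ideas from [8]: obstacles are placed in front of the vehicle, and a short competing path is found by averaging. One size of ball does not suffice for our argument, so we place balls recursively at many scales, and $\rho$ is the fixed point of the recursion. A sparse cloud of very small balls makes long-range sensing useless.

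## II. Notations and Preliminaries

The target is the origin. The closed ball of center $c$ and radius $s$ is $\mathcal B(c,s)$, and $\mathcal S(R):=\{x:\|x\|=R\}$. We write $\angle(x,y)\in[0,\pi]$ for the angle between two vectors, $t^+:=\max\{t,0\}$, and $\operatorname{sat}(t):=\min\{t^+,1\}$. The letters $K$ and $k$ denote positive absolute constants that may change between statements. These, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, do not depend on $n$ unless stated otherwise.

The minimum defining $\rho$ is attained only at the root $\theta_*=2.3311\ldots$ of $\tan(\theta/2)=\theta$. Put $\alpha:=\pi-\theta_*=0.8104\ldots$ and $a_*:=\cos\alpha=0.6891\ldots$ Then
$$\rho\sin\alpha=1,\qquad \rho(1+a_*)=\theta_*,\qquad \theta\ge\rho(1-\cos\theta)\ \text{ on }[0,\pi],\tag{1}$$
with equality in the last relation only at $0$ and $\theta_*$. The same minimization occurs in [11]: $2\rho/\pi$ is the Goemans–Williamson constant.

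We use two elementary facts.

- **(P1)** A path from $p$ to $y$ that avoids the interior of $\mathcal B(c,s)$ has length at least $s\,\angle(p-c,y-c)$. Indeed, projection onto the ball does not increase length.
- **(P2)** A polygonal path with endpoints outside the interiors of some disjoint balls can be made to avoid those interiors, by replacing each piece inside a ball with a shortest great-circle arc. Each such piece becomes at most $\pi/2$ times longer.

## III. Problem Formulation

The workspace $\mathcal W\subset\mathbb R^n$, $n\ge2$, is a closed ball with the origin in its interior. A *world* is a finite family of obstacles $\mathcal O_i=\mathcal B(c_i,r_i)\subset\mathcal W$, $i=1,\dots,m$. Its free space $\mathcal F$ is $\mathcal W$ minus their interiors. The length of a shortest path in $\mathcal F$ from $x_0$ to the origin is $d_{\mathcal F}(x_0)$. Let $0<\delta\le r$.

**Assumption 1.** Every obstacle has radius at least $\delta$ and is at distance at least $\delta$ from the other obstacles, from $\partial\mathcal W$ and from the origin.

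**Assumption 2.** Every obstacle has radius at most $r$.

Every sphere world with the target in the interior of its free space satisfies these assumptions for some $\delta$ and $r$.

The vehicle obeys $\dot x=u$. It knows its position, the target, $\mathcal W$, $\delta$ and $r$. An obstacle is *visible* from $x$ if one of its points is joined to $x$ by a segment in $\mathcal F$. The vehicle may learn the center and radius of every visible obstacle.

**Definition 1.** A *deterministic sensor-based strategy* assigns a continuous path $x:[0,\infty)\to\mathcal F$ starting at $x_0$ to each world satisfying Assumptions 1–2 and each $x_0\in\mathcal F$, subject to the following rule. Let $x$ be the path in one world. Suppose that for all $s\le t$ the point $x(s)$ is free in a second world, and the same balls are visible from it in both worlds. Then the path from $x_0$ in the second world equals $x$ on $[0,t]$.

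This includes static, dynamic and hybrid feedback with unique solutions, as well as planners that build a map while moving. Let $\ell(x_0)$ be the length of the path if it converges to the origin, and $+\infty$ otherwise.

**Definition 2.** For $\mathcal W=\mathcal B(0,2D)$, the *minimax length* and the *competitive ratio* are
$$L(D,r):=\sup_{0<\delta\le r}\ \inf_{\text{strategies}}\ \sup_{\text{worlds}}\ \operatorname*{ess\,sup}_{x_0\in\mathcal F,\ \|x_0\|\le D}\ \ell(x_0),$$
$$\mathrm{CR}(D,r):=\sup_{0<\delta\le r}\ \inf_{\text{strategies}}\ \sup_{\text{worlds}}\ \operatorname*{ess\,sup}_{x_0\in\mathcal F,\ D/2\le\|x_0\|\le D}\ \frac{\ell(x_0)}{d_{\mathcal F}(x_0)}.$$

The essential supremum is the least bound that is exceeded only on a Lebesgue null set. We use it because continuous static feedback cannot be globally asymptotically stabilizing in a sphere world [4]. The objective is to find the asymptotics of both quantities and to attain them with a Lipschitz feedback.

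## IV. Sets Definition

Fix a design parameter $0<\eta\le1/10$ and put $\mu:=\eta\delta$. For an obstacle $\mathcal O_i$ and $x\ne0$, let
$$d:=\|x-c_i\|-r_i,\qquad \nu:=\frac{x-c_i}{\|x-c_i\|},\qquad e:=-\frac{x}{\|x\|},\qquad a:=e^\top\nu .$$
Thus $a<0$ when motion toward the target brings the vehicle closer to $\mathcal O_i$.

- The *collar* is $\mathcal N_i:=\{0\le d\le2\mu\}$. The collars are disjoint and miss the origin and $\partial\mathcal W$.
- The *front cap* is $\mathcal Z_i:=\{0\le d\le\mu,\ a\le-a_*\}$.
- The *far pole* is $q_i:=(1+r_i/\|c_i\|)c_i$.

For $x\in\mathcal N_i$, consider the triangle with vertices $0,c_i,x$. Let $\psi$ be its angle at $x$, let $\beta$ be its angle at $0$, and let $\varphi:=\angle(c_i,x-c_i)$. Put $C:=\|c_i\|$. Since $C>r_i+d$, we have $\beta<\pi/2$, and
$$a=-\cos\psi,\quad \varphi=\psi+\beta,\quad C\sin\beta=(r_i+d)\sin\psi,\quad \|x\|=C\cos\beta+(r_i+d)\cos\psi.\tag{2}$$

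## V. Control Design

### A. Single Obstacle Case

Suppose the vehicle meets a ball head-on, far from the target. Following the surface through an angle $\theta$ costs $r_i\theta$ and gains about $r_i(1-\cos\theta)$. The shortest maneuver leaves at $\theta\approx\pi/2$, having paid about $\pi/2$ per unit of progress. It recovers part of this cost only if the space beyond is empty. The surface itself is certain to be free, and leaving it at $\theta_*$ lowers the cost per unit of progress to $\rho$.

For a gain $\gamma>0$, we therefore set on $\mathcal N_i$
$$u_i(x):=-\gamma\,(I_n-\kappa\,\nu\nu^\top)\,x,\qquad
\kappa:=\begin{cases}\operatorname{sat}(1-d/\mu),&a\le0,\\[2pt] \operatorname{sat}(2-d/\mu)\,\operatorname{sat}\big((a_*-a)/\eta\big),&a>0.\end{cases}\tag{3}$$
The first branch has the form used in [6]. The second branch delays the departure.

**Lemma 1.** Consider a solution that obeys $\dot x=u_i(x)$ while in $\mathcal N_i$, lies in $\mathcal Z_i$ at time $t_0$, and converges to the origin. There is a first time $t_1>t_0$ at which $a=a_*-\eta$, and $d\le\mu$ on $[t_0,t_1]$. The progress $P:=\|x(t_0)\|-\|x(t_1)\|$ is at least $r_i$. The length traveled on $[t_0,t_1]$ is at most
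$$\min\Big\{(\rho+K\eta)P+\frac{r_i^2}{2\|c_i\|},\ \Big(\frac\pi2+K\eta\Big)P\Big\}.$$

*Proof.* See Appendix A.

### B. Multiple Obstacles Case

Because the collars are disjoint, the full law is
$$u(x):=\begin{cases}u_i(x),&x\in\mathcal N_i\text{ for some }i,\\ -\gamma x,&\text{otherwise.}\end{cases}\tag{4}$$
Besides $x$, it needs only the range $d$ and bearing $\nu$ of the nearest obstacle, and only when $d\le2\mu$. That obstacle is always visible.

## VI. Safety, Stability and Optimality Analysis

**Theorem 1 (Safety, stability and length).** Under Assumptions 1–2, the law (4) is Lipschitz on $\mathcal F$ and defines a deterministic sensor-based strategy with the following properties.

1. Solutions are unique and $\mathcal F$ is forward invariant.
2. The equilibria are $0,q_1,\dots,q_m$. The origin is locally exponentially stable and attracts every initial condition outside a union of $m$ points and $m$ orbits.
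3. For every $x_0\ne0$ attracted to the origin,
$$\ell(x_0)\le(\rho+K\eta)\|x_0\|+r\Big(1+\Big(\ln\frac{\|x_0\|}{r}\Big)^{+}\Big)
\quad\text{and}\quad
\ell(x_0)\le\Big(\frac\pi2+K\eta\Big)\|x_0\|.$$

*Proof.* See Appendix B.

To show that no strategy does better, we build the world while the vehicle moves. New balls are always placed closer to the target than the vehicle has yet been.

**Definition 3.** Let $0<T<R$. An *$(R,T)$-ambush* is a rule that watches a continuous path starting in $\{\|x\|\ge R\}$. It has a finite set of *levels* in $(R-T,R]$, a finite *catalogue* of balls, and a *margin* $\sigma>0$, all independent of the path. When the path first meets $\mathcal S(R')$ for a level $R'$, the rule may place one catalogue ball, chosen according to the path so far. With $p$ the first point of the path on $\mathcal S(R)$, we require:

- **(a)** a ball placed at level $R'$ lies in $\mathcal B(p,3T)\cap\{R-T+\sigma\le\|x\|\le R'-\sigma\}$;
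- **(b)** any two placed balls are at distance at least $\sigma$.

The ambush *has cost* $\Lambda$ if every path that reaches $\mathcal S(R-T)$ and avoids the interiors of the placed balls has length at least $\Lambda$ between its first visits to $\mathcal S(R)$ and $\mathcal S(R-T)$.

**Lemma 2.** For all $0<T<R$ there is an $(R,T)$-ambush of cost $\rho T+kT^2/R$.

*Proof.* See Appendix C.

The next lemma hides an ambush from sensors of any range. Ball packings without long free segments were constructed in [12]. We need a sparse version.

**Lemma 3.** Let $h>0$ and $M\ge3$. For every sufficiently small $b>0$ there is a finite family of balls of radius $b$, with centers more than $Mb$ apart, such that every segment of length $h$ in $\mathcal W$ meets the interior of one of them.

*Proof.* See Appendix D.

**Theorem 2 (Lower bound).** Let $n\ge2$, $D\ge4r$ and $\mathcal W=\mathcal B(0,2D)$. There are $\delta>0$, a finite list of worlds satisfying Assumptions 1–2, and a ball $\mathcal U$ centered on $\mathcal S(D)$ that is free in all of them, with the following properties.

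1. In every listed world and for every $x_0\in\mathcal U$,
$$d_{\mathcal F}(x_0)\le D+K\sqrt{Dr\ln(D/r)}.$$
2. For every deterministic sensor-based strategy and every $x_0\in\mathcal U$, some listed world gives
$$\ell(x_0)\ge\rho D+kr\ln(D/r)-Kr.\tag{5}$$

*Proof.* See Appendix E.

The two bounds combine to give the main result.

**Theorem 3 (Minimax optimality).** For all $n\ge2$ and $D\ge4r$,
$$\rho D+kr\ln\frac Dr-Kr\ \le\ L(D,r)\ \le\ \rho D+r\ln\frac Dr+r,$$
and $\mathrm{CR}(D,r)\to\rho$ as $D/r\to\infty$, uniformly in $n$. The Lipschitz law (4) with $\eta=\min\{1/10,r/D\}$ attains this limiting ratio, and it attains the upper bound on $L$ up to an additive $Kr$.

*Proof.* See Appendix F.

## VII. Comparison with Locally Shortest Maneuvers

The controller of [1] uses a map, so Theorem 2 does not apply to it. Its design principle can, however, be used with a sensor.

In a world whose gaps exceed $2\Delta$, define the *locally shortest strategy with look-ahead $\Delta$* as follows. The vehicle heads straight for the target until an obstacle within distance $\Delta$ blocks the segment to the target. It then follows the shortest path to the target around that obstacle alone, as in [1, Lemma 2]. It resumes straight motion where that path leaves the surface.

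**Proposition 1.** Let $x_0\neq0$ be interior to $\mathcal W$, and let $r,\varepsilon>0$. There is a sphere world with radii at most $r$ in which, for all sufficiently small $\Delta$, the locally shortest strategy has $\ell(x_0)\ge(\pi/2-\varepsilon)\,d_{\mathcal F}(x_0)$.

*Proof.* See Appendix G.

The law (4) works with the same look-ahead once $2\eta\delta\le\Delta$. For short-range sensors and small obstacles, the delayed departure thus lowers the worst-case ratio from at least $1.5707\ldots$ to the optimal $1.3800\ldots$

## VIII. Conclusion

For long trips through unknown sphere worlds, the best deterministic ratio to the shortest path is $\rho$ in every dimension. A memoryless Lipschitz feedback with arbitrarily short sensing range attains it, so memory and long-range sensing do not improve the asymptotic worst case.

The lower bound uses balls of widely different sizes. It does not cover congruent obstacles or randomized strategies. If obstacles as large as the trip are also allowed, Theorems 1 and 2 only place the optimal ratio in $[\rho,\pi/2]$.

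## Appendix

A prime denotes the time derivative divided by $\gamma\|x\|$. In a collar, (3) reads $x'=e-\kappa a\nu$. The component of $e$ orthogonal to $\nu$ has norm $\sin\psi$ and points toward increasing $\varphi$. Hence
$$d'=(1-\kappa)a,\qquad (r_i+d)\varphi'=\sin\psi,\qquad \|x\|'=-(1-\kappa a^2),\qquad \|x'\|^2=1-\kappa(2-\kappa)a^2\le1-\kappa a^2.\tag{6}$$

### A. Proof of Lemma 1

While $a\le a_*-\eta$, (3) and (6) give $d'\le(d-\mu)^+/\mu$. By Gronwall's inequality, $d\le\mu$ persists, and then $d$ is nonincreasing. The solution must leave the collar, so $t_1$ is finite. Subscripts $0$ and $1$ will refer to the times $t_0$ and $t_1$. We have $\psi_0\le\alpha$, $\cos\psi_1=-(a_*-\eta)$ and $\mu\le\eta r_i$.

*Progress.* Since $\eta\le1/10$,
$$\sin^2\psi_1-\sin^2\alpha=\eta(2a_*-\eta)\ge\eta(2+\eta)\sin^2\alpha .$$
Thus $(r_i+d_0)\sin\psi_0\le(1+\eta)r_i\sin\alpha\le r_i\sin\psi_1$, and (2) gives $\beta_0\le\beta_1$. The last identity in (2) now yields $P\ge r_i(2a_*-\eta)\ge r_i$.

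*Length.* Both $d$ and $\varphi$ are monotone. The length $\lambda$ on $[t_0,t_1]$ therefore satisfies
$$\lambda\le\mu+(r_i+\mu)(\varphi_1-\varphi_0)=r_i(\varphi_1-\varphi_0)+O(\eta r_i).$$
For $w\in\{\rho,\pi/2\}$, put
$$G_w(\psi,\beta):=r_i\big[\psi-w(1-\cos\psi)\big]+\big[r_i\beta-wC(1-\cos\beta)\big].$$
By (2), $r_i\varphi+w\|x\|=G_w(\psi,\beta)+w(r_i+C)+wd\cos\psi$. Hence
$$\lambda-wP\le G_w(\psi_1,\beta_1)-G_w(\psi_0,\beta_0)+O(\eta r_i).\tag{7}$$

At $t_0$ both brackets in $G_w$ are nonnegative. For the first, use $1-\cos\psi\le2\psi/\pi$ on $[0,\pi/2]$. For the second, use $\tan(\beta/2)\le2\beta/\pi$ on the same interval:
$$wC(1-\cos\beta_0)=w(r_i+d_0)\sin\psi_0\tan\frac{\beta_0}{2}\le\frac{1.1\,r_i}{\rho}\,\beta_0\le r_i\beta_0 .$$

To treat $t_1$, define $\beta_*\in(0,\alpha)$ by $C\sin\beta_*=r_i/\rho$. We have $\psi_1=\theta_*+O(\eta)$ and $C\sin\beta_1=(1+O(\eta))r_i/\rho$. Also $\sin\beta_1\le\sin\psi_1<0.81$, so $\beta_1=\beta_*+O(\eta)$. Between $(\psi_1,\beta_1)$ and $(\theta_*,\beta_*)$ we have $C\sin\beta\le1.1r_i$, so both partial derivatives of $G_w$ are $O(r_i)$ there. Consequently
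$$G_w(\psi_1,\beta_1)=r_i\,g_w(\beta_*)+O(\eta r_i),\qquad g_w(\beta):=\theta_*-w(1+a_*)+\beta-\frac w\rho\tan\frac\beta2 .$$

For $w=\rho$, (1) gives $g_\rho(\beta)=\beta-\tan(\beta/2)\le\beta/2$. Concavity of the sine gives $\beta_*\le\alpha r_i/C\le r_i/C$. Thus $r_ig_\rho(\beta_*)\le r_i^2/(2C)$.

For $w=\pi/2$, the derivative of $g_w$ on $[0,\alpha]$ is at least $1-\pi/(2\theta_*)>0$. Moreover $g_{\pi/2}(\alpha)=0$, because $\theta_*+\alpha=\pi$ and $\tan(\alpha/2)/\rho=1-a_*$. Thus $g_{\pi/2}(\beta_*)\le0$.

Substituting in (7) and using $r_i\le P$ proves both bounds. ∎

### B. Proof of Theorem 1

*Regularity and safety.* In a collar, $u=\gamma\|x\|(e-\kappa a\nu)$, where
$$\kappa a=\operatorname{sat}(1-d/\mu)\min\{a,0\}+\operatorname{sat}(2-d/\mu)\operatorname{sat}\big((a_*-a)/\eta\big)\,a^+ .$$
This function is Lipschitz and vanishes at $d=2\mu$. So $u$ is Lipschitz on the compact set $\mathcal F$ and has a Lipschitz extension to $\mathbb R^n$.

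On $\partial\mathcal O_i$, (6) gives $d'=0$ if $a\le0$ and $d'\ge0$ otherwise. On $\partial\mathcal W$, the vector $-\gamma x$ points inward. By Nagumo's theorem [13], a closed set is forward invariant under a Lipschitz field that lies in its tangent cone at every point. This proves item 1. Since $u(x)$ is determined by $x$ and the visible balls, uniqueness of solutions gives the rule in Definition 1.

*Stability.* Put $\kappa=0$ outside the collars. Then $\frac{d}{dt}\|x\|^2=-2\gamma\|x\|^2(1-\kappa a^2)$. For $x\ne0$ this vanishes only if $\kappa=|a|=1$. That forces $a=-1$ and $d=0$, that is, $x=q_i$. By LaSalle's principle, every solution converges to one of the equilibria $0,q_1,\dots,q_m$. Near the origin, $\dot x=-\gamma x$.

A solution converging to $q_i$ eventually stays in $\mathcal N_i$, where $\varphi$ is nondecreasing and tends to $0$. It therefore eventually lies on the segment $\{\varphi=0,\ 0\le d<\mu\}$. This segment consists of $q_i$ and part of a single orbit. Backward uniqueness proves item 2.

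*Length.* Outside the front caps, $\kappa a^2\le a_*^2=1-\rho^{-2}$. There, (6) gives
$$\|x'\|\le(1-\kappa a^2)^{-1/2}\,(-\|x\|')\le\rho\,(-\|x\|').\tag{8}$$

Take a solution converging to the origin. At its first visit to a front cap apply Lemma 1, and repeat from the resulting time $t_1$. This produces disjoint time intervals. There are finitely many, since each has progress at least $\delta$. Inequality (8) holds outside them. Summing gives the bound with $\pi/2$, and also
$$\ell(x_0)\le(\rho+K\eta)\|x_0\|+\sum\frac{r_i^2}{2\|c_i\|},$$
with one term for each interval.

On such an interval $\|x\|\le2\|c_i\|$, so $r_i/\|c_i\|\le\min\{1,2r/\|x\|\}$. Also $r_i\le P$. The intervals cover disjoint ranges of $\|x\|$, so the sum is at most
$$\frac12\int_0^{\|x_0\|}\min\{1,2r/s\}\,ds\le r\big(1+(\ln(\|x_0\|/r))^+\big).\qquad∎$$

### C. Proof of Lemma 2

Call $w\in[1,\rho]$ *feasible* if for all $0<T<R$ there is an $(R,T)$-ambush of cost $wT$. The rule that places nothing shows that $1$ is feasible.

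*Construction.* Let $w$ be feasible and fix $0<T<R$. For an integer $N\ge2$, put
$$s:=T/2,\qquad C:=R-s>s,\qquad \xi:=s/N.$$
For $j=0,\dots,N-1$, fix a $(C-j\xi,\xi)$-ambush $A_j$ of cost $w\xi$. By compactness there is a finite set $V$ of unit vectors such that each $p\in\mathcal S(R)$ has some $v\in V$ with
$$\|p-Cv\|\le T,\qquad\angle(p-Cv,v)\le\xi/s.$$
The new rule acts as follows.

- When the path first meets $\mathcal S(R)$, at $p$, choose such a $v$ and place $\mathcal O:=\mathcal B(c,s-\xi)$, where $c:=Cv$.
- When the path first meets $\mathcal S(C-j\xi)$, at $y_j$, run $A_j$ if $\|y_j-p\|\le2T$ and $\operatorname{dist}(y_j,\mathcal O)>4\xi$. Otherwise skip $A_j$.

If $A_j$ is run, its balls lie in $\mathcal B(y_j,3\xi)$. They therefore lie in $\mathcal B(p,3T)$ and are more than $\xi$ from $\mathcal O$. Different $A_j$ use shells with disjoint interiors. So (a) and (b) hold, with margin the least of $\xi$ and the margins of the $A_j$. The catalogue and the set of levels are finite.

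*Cost.* Put $\tau:=s/(2R)<1$ and
$$Q(w):=\min\Big\{\frac\pi2+w,\ \min_{\pi/2\le\varphi\le\pi}\big[\varphi+w(1+\cos\varphi)+\tau\sin^2\varphi\big]\Big\}.$$
We claim that the new ambush has cost
$$s\,Q(w)-10\xi.\tag{9}$$

If $\|y_j-p\|>2T$ for some $j$, the length exceeds $4s>sQ(w)$. Suppose this does not occur, and let $\varphi_j:=\angle(v,y_j-c)$. Since $\|y_j\|\le C$, we have $\varphi_j\ge\pi/2$. By (P1), the length from $p$ to $y_j$ is at least
$$(s-\xi)(\varphi_j-\xi/s)\ge s\varphi_j-(\pi+1)\xi.\tag{10}$$
If no $A_j$ is skipped, we use (10) with $j=0$ and add the cost $ws$ of the $N$ ambushes. This gives (9).

Otherwise let $A_j$ be the last one skipped. Then $s-\xi\le\|y_j-c\|\le s+3\xi$. So $y_j$ is within $3\xi$ of its radial projection onto $\partial\mathcal B(c,s)$, whose norm is
$$\sqrt{(C+s\cos\varphi_j)^2+s^2\sin^2\varphi_j}\ \ge\ C+s\cos\varphi_j+s\tau\sin^2\varphi_j .$$
The inequality holds because both the square root and $C+s\cos\varphi_j$ lie in $(0,R]$. All later ambushes are run, and their total thickness is
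$$\|y_j\|-\xi-(C-s)\ \ge\ s(1+\cos\varphi_j)+s\tau\sin^2\varphi_j-4\xi .$$
Add $w$ times this quantity to (10). Since $w\ge1$ and $\pi+1+4w<10$, we obtain (9).

*Iteration.* For $\varphi\in[\pi/2,\pi]$, (1) gives
$$\varphi+w(1+\cos\varphi)\ge\rho+w-(\rho-w)\cos\varphi\ge\rho+w .$$
Hence $Q(w)\ge\rho+w$. Taking $N$ large in (9), every number in $[1,(\rho+w)/2)$ is feasible. It follows that every $w\in[1,\rho)$ is feasible.

*Second-order term.* Let $f(\varphi):=\varphi-\rho(1-\cos\varphi)\ge0$. Its only zero in $[\pi/2,\pi]$ is $\theta_*$, where the sine is nonzero. Therefore
$$k_0:=\min\Big\{\frac\pi2-\rho,\ \min_{\pi/2\le\varphi\le\pi}\big[f(\varphi)+\sin^2\varphi\big]\Big\}>0,$$
and $Q(\rho)\ge2\rho+k_0\tau$. The function $Q$ is continuous. Taking $w$ close to $\rho$ and $N$ large in (9) gives an ambush of cost
$$2\rho s+\frac{k_0s\tau}{2}=\rho T+\frac{k_0T^2}{16R}.\qquad∎$$

### D. Proof of Lemma 3

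We use Matérn's thinning [14] on a lattice. Take a cubic lattice of mesh $b/(4\sqrt n)$, so that every point of $\mathbb R^n$ is within $b/8$ of a lattice point. Give the lattice points independent uniform labels in $[0,1]$. Select a point if its label is smaller than all other labels within distance $Mb$.

Selected points are more than $Mb$ apart. Each point is selected with a probability $q>0$ that depends only on $n$ and $M$. Selection events at points pairwise more than $2Mb$ apart are independent.

Consider lattice points $y,z$ within distance $b$ of $\mathcal W$, with $\|y-z\|\ge h/2$. Choose $\lfloor h/(6Mb)\rfloor$ points on $[y,z]$ with spacing $3Mb$, and round them to the lattice. The probability that none is selected is $(1-q)^{\lfloor h/(6Mb)\rfloor}$. For fixed $n$ and $\mathcal W$ there are $O(b^{-2n})$ pairs $y,z$. So for small $b$, some labeling puts a selected point within $b/8$ of every such segment $[y,z]$.

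Every segment of length $h$ in $\mathcal W$ is within Hausdorff distance $b/8$ of one of these segments. It therefore passes within $b/4$ of a selected point. The balls of radius $b$ about the selected points within distance $b$ of $\mathcal W$ form the required family. ∎

### E. Proof of Theorem 2

*The worlds.* Let $J:=\lfloor D/r\rfloor-1$. For $j=2,\dots,J$, fix a $(jr,r)$-ambush from Lemma 2. Let $N$ be the total size of their catalogues. Let $\sigma\in(0,r]$ be a lower bound for all their margins and catalogue radii. Placed balls lie in $\{r\le\|x\|\le D-r\}$, have radius at most $r/2$, and are at least $\sigma$ apart.

Apply Lemma 3 with $h:=\sigma/(4(N+5))$ and $M:=2+D/r$, choosing $b$ so small that also
$$6b<\sigma,\qquad 2(N+4)\sqrt{12Db}<\sigma/4.\tag{11}$$
Call the resulting family the *fog*. Fix $\bar x\in\mathcal S(D)$, and put $\mathcal U:=\mathcal B(\bar x,b)$ and $\delta:=b$.

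Let $\mathcal P$ be any set of balls that the ambushes can have placed by some time along some path. The world $W(\mathcal P)$ consists of $\mathcal P$ together with the fog balls in $\mathcal W$ that are at distance at least $b$ from
$$\mathcal E:=\partial\mathcal W\cup\{0\}\cup\mathcal U\cup\bigcup_{\mathcal O\in\mathcal P}\mathcal O.$$
There are finitely many such worlds, and all satisfy Assumptions 1–2. They form our list.

*Every free segment in $W(\mathcal P)$ is shorter than $\sigma/2$.* Suppose a free segment has length $\sigma/2$. Its points within distance $3b$ of $\mathcal E$ form a union of at most $N+4$ intervals: two for $\partial\mathcal W$, and one each for $0$, $\mathcal U$ and the balls of $\mathcal P$.

Each interval lies in a ball of radius $4b$, or in a spherical shell of thickness $3b$ and outer radius at most $2D$. Its length is thus at most $2\sqrt{12Db}$. By (11), the rest of the segment contains a closed segment of length $h$. This meets the interior of a fog ball at a point more than $3b$ from $\mathcal E$. That ball belongs to $W(\mathcal P)$, a contradiction.

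*Proof of item 2.* Fix a strategy and $x_0\in\mathcal U$. Start with $\mathcal P=\varnothing$, and let the ambushes watch the path of the strategy in $W(\mathcal P)$.

Suppose a ball $\mathcal O$ is placed at time $t$, at level $R'$. On $[0,t]$ the path satisfies $\|x\|\ge R'$. The worlds $W(\mathcal P)$ and $W(\mathcal P\cup\{\mathcal O\})$ differ only in balls contained in $\{\|x\|\le R'-\sigma+3b\}$. These balls are more than $\sigma/2$ from the path so far.

Free segments in both worlds are shorter than $\sigma/2$. So every point visited so far is free in both worlds, and the same balls are visible from it. By Definition 1, the two paths agree on $[0,t]$. We may therefore add $\mathcal O$ to $\mathcal P$ and continue in the new world without changing any earlier decision.

After at most $N$ additions we reach a listed world whose path makes the ambushes place exactly $\mathcal P$. If this path never reaches $\mathcal S(r)$, then $\ell(x_0)=\infty$. Otherwise it crosses all the shells, and
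$$\ell(x_0)\ge\sum_{j=2}^J\Big(\rho r+\frac{kr}{j}\Big)\ge\rho(D-3r)+kr\ln\frac{D}{4r}.$$
This proves (5).

*Proof of item 1.* Let $\varepsilon:=\sqrt{(r/D)\ln(D/r)}$, so that $r/D\le\varepsilon\le1$. In a fixed plane through $0$ and $\bar x$, let $y_\omega$ be $\bar x$ rotated about the origin by $\omega\in[0,\varepsilon]$. Consider the polygonal path $x_0\to y_\omega\to0$. Its first segment has length at most $b+\varepsilon D$.

Fog balls are more than $(M-2)b$ apart. The part of $[y_\omega,0]$ inside them therefore has length at most $2b+2D/(M-2)=2b+2r$.

The balls of the $j$-th ambush lie in a shell that $[y_\omega,0]$ crosses in length $r$. They also lie in some $\mathcal B(p_j,3r)$ with $\|p_j\|=jr$. For $j\ge4$, the segment meets that ball only for $\omega$ in a set of diameter at most $2\arcsin(3/j)\le3\pi/j$. Averaged over $\omega\in[0,\varepsilon]$, the length of $[y_\omega,0]$ inside placed balls is thus at most
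$$2r+\sum_{j=4}^J\frac{3\pi r}{j\varepsilon}\le2r+3\pi\varepsilon D .$$
Choose an $\omega$ that does not exceed this average and apply (P2). We get $d_{\mathcal F}(x_0)\le D+K\varepsilon D$. ∎

### F. Proof of Theorem 3

The exceptional set in Theorem 1 is null, because $n\ge2$. Letting $\eta\to0$ in that theorem gives the upper bound on $L$. The choice $\eta=\min\{1/10,r/D\}$ adds at most $Kr$ to this bound. Since $d_{\mathcal F}(x_0)\ge\|x_0\|$, the same law has ratio at most $\rho+O\big((r/D)\ln(D/r)\big)$ for almost every $x_0\in\mathcal F$ with $D/2\le\|x_0\|\le D$.

For the lower bounds, take $\delta$ from Theorem 2 and fix a strategy. Each listed world determines the set of $x_0\in\mathcal U\cap\mathcal B(0,D)$ on which (5) holds. These finitely many sets cover a set of positive measure, so one of them is not null. This proves the lower bound on $L$. With item 1 of Theorem 2, it also gives, for large $D/r$,
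$$\mathrm{CR}(D,r)\ge\frac{\rho D-Kr}{D+K\sqrt{Dr\ln(D/r)}},$$
which tends to $\rho$. ∎

### G. Proof of Proposition 1

We put all centers in one plane through $0$ and $x_0$, and we arrange that no ball is met exactly head-on. The vehicle then stays in this plane. Its distance to the origin decreases along the path.

Consider a segment $I=[p,p']$ on a ray from the origin, with $0<\|p'\|<\|p\|$. Call $w\geq1$ *attainable* if, for every such $I$ and every $\zeta>0$, there is a finite family of disjoint balls with the following properties.

- The balls lie within distance $\zeta$ of $I$, and inside the open shell $\|p'\|<\|x\|<\|p\|$.
- For all small $\Delta$, the vehicle started at $p$ stays within $\zeta$ of $I$ until it reaches $\mathcal S(\|p'\|)$. It arrives at a point independent of $\Delta$, after traveling at least $w\|p-p'\|$.

The empty family shows that $1$ is attainable. Suppose $w$ is attainable. Cut the shell of $I$ into shells of small thickness $2s$, fix a small $\xi>0$, and put $\omega:=\arcsin(s/\|p'\|)$. We fill the shells in order, so that the vehicle enters each one on a ray within angle $2\omega$ of $I$.

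In the shell of middle radius $C$, place a ball of radius $(1-\xi)s$ centered on $\mathcal S(C)$. Put its center slightly off the vehicle's ray, on the side away from $I$, or on either side if the ray contains $I$. The vehicle leaves this ball at a tangent point $z$ that does not depend on $\Delta$, and $C-s^2/C\le\|z\|<C$. Its new ray is turned toward $I$ by an angle in $(0,\omega)$, so it is strictly within $2\omega$ of $I$. If the offset is small, (P1) shows that the vehicle has traveled at least $(1-\xi)s\pi/2$ in this shell.

The part of the new ray between the norms $\|z\|-\xi s$ and $C-s$ has positive distance from the ball. Apply the attainability of $w$ to this segment. Choose its tolerance small enough that the new balls and the path stay away from the first ball, and that the angle bound persists. For small $\Delta$, balls added later do not affect earlier motion. The length traveled in the shell is at least
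$$s\big[(1-\xi)\pi/2+w(1-\xi-s/C)\big].$$

For small $s$, all balls and the path stay within $\zeta$ of $I$. Hence every number in $[1,(\pi/2+w)/2)$ is attainable. By iteration, so is every $w\in[1,\pi/2)$.

Finally, take $I=[x_0,\zeta x_0]$ with $\zeta\le r$ small. All radii are then at most $r$. For a unit vector $v\perp x_0$, apply (P2) to the path $x_0\to x_0+2\zeta v\to2\zeta v\to0$, whose middle segment is free. This gives $d_{\mathcal F}(x_0)\le\|x_0\|+2\pi\zeta$, while $\ell(x_0)\ge w(1-\zeta)\|x_0\|$. Taking $w$ close to $\pi/2$ and $\zeta$ small completes the proof. ∎
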